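# On Tuning the Primal-Proximal Heuristic in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-proximal heuristic studied by Daniilidis and Lemaréchal tries to turn the relaxed solution of a discrete problem into a feasible one. Its success depends on a proximity parameter $r$. We study how complicated the set of successful values of $r$ can be, for linear problems in $n$ binary variables with a weighted proximal norm (equivalently, with repeated variables).

With one dualized constraint, this set is a union of $O(n^2)$ intervals, computable in polynomial time if the weights are polynomially bounded. With two dualized constraints and a single variable of polynomially large weight, success can be governed by an arbitrary Boolean circuit applied to the binary digits of $1/r$. Choosing $r$ is then NP-hard, even when a nearly optimal solution is known and every run takes fewer than $n$ iterations.

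**Key words.** Proximal algorithm, Lagrangian relaxation, parameter tuning, computational complexity

## 1. Introduction, Motivation

Lagrangian relaxation of a discrete problem yields a relaxed solution $x_c$, which is usually infeasible. One way to repair it is to penalize the squared distance to the current point, solve the relaxation again, and repeat. This heuristic derives from a convexification procedure of Bertsekas [3], and was applied to unit commitment in [5].

Its theory is due to Daniilidis and Lemaréchal [4], who describe the two extreme regimes of the penalty coefficient $r$. A small $r$ keeps the method at $x_c$, while a large $r$ makes every feasible point a local minimum. They conclude that $r$ must be tuned with care. One might hope to complete their analysis by locating a range of suitable values between these regimes, or at least by giving an efficient rule to find such a value when it exists. We show that this hope already fails with two dualized constraints.

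### 1.1. The Question: Good Parameters

We consider the problem with rational data

$$\min b^\top x\,,\quad x\in Z:=\{0,1\}^n\,,\quad Ax\geqslant c\in\mathbb R^m\,, \tag{1.1}$$

and assume that $Q:=\{x\in[0,1]^n: Ax\geqslant c\}$ is nonempty. The variables will be called *units*, which are *on* at level 1 and *off* at level 0.

Distances are measured by $\|x\|^2:=\sum_j\omega_jx_j^2$, with positive integer weights $\omega_j$. This is the Euclidean norm once $x_j$ is repeated $\omega_j$ times, so we remain within the framework (3.1)–(3.2) of [4]. One may also think of a plant whose output is either $0$ or $\sqrt{\omega_j}$.

Throughout the paper, $s:=1/r$. Set

$$h_j(y):=s\,b_j+\omega_j(1-2y_j)\,.$$

On $Z$ we have $b^\top x+r\|x-y\|^2=r\,h(y)^\top x+r\|y\|^2$. Dualizing $Ax\geqslant c$ in the proximal problem therefore gives the linear program

$$\min\{h(y)^\top x: x\in Q\}\,. \tag{1.2}$$

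Let $x(y)$ be its lexicographically smallest solution. Likewise, let $x_c$ be the lexicographically smallest minimizer of $b^\top x$ on $Q$. We study Algorithm 3.13 of [4], initialized at $x_c$.

**Algorithm 1.1 (Primal-proximal heuristic).** *The parameter $r>0$ is given.*

STEP 0. *Set $y_1=x_c$ and $k=1$.*

STEP 1. *Compute $y_{k+1}=x(y_k)$.*

STEP 2. *If $y_{k+1}=y_k$, return this point. Otherwise increase $k$ and go to Step 1.* □

Call $r$ *good* if the returned point lies in $Z$, that is, if it is feasible in (1.1). Our subject is the set $\mathcal G$ of good parameters.

### 1.2. Content of the Paper

The case $m=1$ is treated in §2. There $\mathcal G$ consists of at most $2n^2+2$ intervals. It can be computed in time polynomial in the size of the data and in $\omega_{\max}:=\max_j\omega_j$.

Our main result is in §3. Given a Boolean circuit $C$ acting on $p$-digit binary integers, we construct an instance with $m=2$ for which

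$$\mathcal G=\{r>1: C(\lfloor 2^p/r\rfloor)=1\}\,.$$

The number of variables is linear in the size of $C$. All weights equal 1, except one which is polynomial in $n$. The resulting worst-case picture is as follows.

| | $m=1$ | $m=2$ |
|---|---|---|
| Number of components of $\mathcal G$ | $\Omega(n)$ and $O(n^2)$ | $2^{\Theta(n)}$ |
| Deciding $\mathcal G\neq\emptyset$ (polynomial weights) | polynomial | NP-hard |
| VC dimension for learning $r$ from past instances | $\Theta(\log n)$ | $\Theta(n)$ |

The iteration itself is a successive linearization of the concave penalty of [10]; see [6] for iterations of this type and their fixed points. We know of no earlier description of $\mathcal G$ beyond the extreme regimes in [4].

Parameter dependence has been studied for other algorithms. Gupta and Roughgarden [7] bound the sample size needed to tune greedy heuristics by counting changes of order, a device that we use in §2 and §3.5. Arbitrarily narrow ranges of good parameters occur in branch-and-bound [1], and exponentially many pieces occur in linkage clustering [2] and in the Lasso [9]. Sharma [11] proves NP-completeness of several tuning problems, including the choice of one Lasso parameter. These results do not apply to Algorithm 1.1. Here we prescribe the whole set of successful parameters on a single instance, with the smallest possible number of dualized constraints.

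Finally, Lemma 3.2 adapts an idea of Karloff and Ruzzo [8], who evaluate circuits by greedy subtractions.

### 1.3. General Properties of the Good Set

**Lemma 1.2.** *Consider a sequence in $Q$ starting at $x_c$, each of whose steps $y\to y'$ satisfies $h(y)^\top(y'-y)\leqslant0$. Then the sum of the squared step lengths is at most $m\,\omega_{\max}/4$. In particular, Algorithm 1.1 terminates.*

*Proof.* This is the descent property of [4, Theorem 1.7]. The function $E(y):=s\,b^\top y+\sum_j\omega_jy_j(1-y_j)$ satisfies

$$E(y')=E(y)+h(y)^\top(y'-y)-\|y'-y\|^2\,.$$

We have $E\geqslant s\,b^\top x_c$ on $Q$. Since the vertex $x_c$ has at most $m$ fractional coordinates, $E(x_c)\leqslant s\,b^\top x_c+m\,\omega_{\max}/4$. Summation gives the bound. Termination follows because the iterates are vertices of $Q$. □

Intervals below may be open, closed, half-open, or reduced to a point.

**Proposition 1.3.** *The set $\mathcal G$ is a union of at most $4^n\binom{n+m}{m}^2$ intervals.*

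*Proof.* The polytope $Q$ has $V\leqslant2^n\binom{n+m}{m}$ vertices. For two vertices $y,y'$, the condition $x(y)=y'$ is a system of strict or weak linear inequalities in $s$, so it defines an interval. Each $y$ thus partitions the $s$-axis into at most $V$ intervals. The common refinement of these partitions has at most $V^2$ intervals, and the whole run is constant on each. □

## 2. One Dualized Constraint: Few Intervals

Let $m=1$. After replacing some $x_j$ by $1-x_j$, the constraint reads $\sum_ja_jx_j\leqslant B$ with $a\geqslant0$. A unit with $a_j=0$ keeps its 0-1 value from $x_c$, so we may assume $a>0$.

Problem (1.2) is then a continuous knapsack problem. It is solved by filling the capacity in decreasing order of the ratios $\rho_j(y_j)$, where

$$\rho_j(t):=\frac{\omega_j(2t-1)-s\,b_j}{a_j}\,.$$

We regard the slack as an extra unit of infinite size and ratio 0, always counted among the off units. The lexicographic rule amounts to an infinitesimal perturbation of the costs, so it resolves equal ratios by a fixed priority. We say that one unit *precedes* another if it comes first in the resulting order.

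Call $y$ *sorted* if every on unit precedes every off unit. The point $x_c$ is sorted for all $s$, because $\rho_j(0)<-s\,b_j/a_j<\rho_j(1)$.

At a sorted vertex with a fractional unit $f$, the constraint is active and we define two *moves*.

- *Up.* Let $j$ be the last on unit, if there is one. Transfer load from $j$ to $f$ until $f$ is on or $j$ is off. This move is *allowed* if $f$ precedes $j$.
- *Down.* Let $j$ be the first off unit. Transfer load from $f$ to $j$ until $f$ is off or $j$ is on. This move is *allowed* if $j$ precedes $f$.

We call $j$ the *partner* of the move. Since the vertex is sorted, at most one move is allowed.

**Lemma 2.1.** *Assume $x_c\notin Z$.*

*(i) An allowed move leads to a sorted vertex. If this vertex lies in $Z$, it is a fixed point of $x(\cdot)$.*

*(ii) If $f$ is still fractional after an allowed move, only a move in the same direction can be allowed next. If the partner has become fractional, only the opposite direction can be allowed.*

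*(iii) Algorithm 1.1 returns the endpoint of the maximal sequence of allowed moves from $x_c$. This sequence has at most $\omega_{\max}+1$ moves.*

*Proof.* Before an allowed up move, $j$ follows $f$ and all the other on units, and precedes all the off units. The move raises the ratio of $f$, lowers that of $j$, and leaves the others unchanged. Afterwards, $f$ therefore precedes all the off units and $j$ follows all the on units. This gives sortedness and (ii). The down move is symmetric.

If a point of $Z$ is reached, then either the constraint is active, or the partner was the slack, which then precedes all the other off units. In both cases the greedy rule reproduces this point. This completes (i).

For (iii), a sorted fractional vertex with no allowed move is clearly fixed. If $f$ precedes some on units, the greedy rule transfers their load to $f$, last unit first, until $f$ is on or these units are exhausted. This is a succession of up moves, all allowed since the ratio of $f$ only increases. The case where some off units precede $f$ is symmetric. Hence the algorithm follows the sequence of allowed moves to its end.

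Finally, consider two consecutive moves. Either some partner passes from one bound to the other in a single move, or by (ii) the first partner does so in two moves. The two squared lengths thus add up to at least $\min_t\{t^2+(1-t)^2\}=1/2$. Allowed moves satisfy the assumption of Lemma 1.2, and the bound follows. □

**Theorem 2.2.** *If $m=1$, then $\mathcal G$ is a union of at most $2n^2+2$ intervals. These can be computed in time polynomial in the size of the data and in $\omega_{\max}$.*

*Proof.* If $x_c\in Z$, it is the unique solution of (1.2) at $y=x_c$, and every $r$ is good. Assume $x_c\notin Z$.

There are $\binom n2$ comparisons among the $\rho_j(1)$, and $\binom{n+1}2$ among the $\rho_j(0)$ and the slack. Each changes its outcome at most once as $s$ grows. The $s$-axis thus splits into at most $n^2+1$ intervals on which both orders are constant.

Fix such an interval, and the direction of the first move. The partners are determined by the two orders, and the later directions by Lemma 2.1(ii). There is therefore a single candidate sequence of moves, and $s$ only decides where it stops.

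Each move of this sequence is allowed under one linear inequality in $s$. Consequently, the values of $s$ for which it reaches $Z$ form an interval, possibly empty. To compute this interval, follow the moves as long as their inequalities are compatible. By Lemma 2.1(iii), at most $\omega_{\max}+1$ moves are made. □

Even here, $\mathcal G$ need not be connected.

**Example 2.3.** Take $B=1$ and units $0,\dots,M$ with

$$a_0=4,\quad b_0=-4(2M+1),\quad \omega_0=8(2M+1)(M+1),$$

$$a_j\in\{1,2\},\quad b_j=-2ja_j,\quad \omega_j=j^2a_j\qquad(1\leqslant j\leqslant M).$$

The relaxed solution uses only unit 0, at level $1/4$. The ratios at this point are $(2M+1)(s-M-1)$ for unit 0 and $s^2-(s-j)^2$ for unit $j$.

If $|s-j|<1/2$, the first iteration gives the whole capacity to unit $j$, and the second changes nothing. Such a parameter is good exactly when $a_j=1$. Any pattern of successes and failures on these $M$ intervals can thus be obtained. □

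## 3. Two Dualized Constraints: Arbitrary Patterns

Our circuits are made of NAND gates with two, possibly equal, inputs. An integer $0\leqslant z<2^p$ is identified with its binary digits $z_1,\dots,z_p$, most significant first.

**Theorem 3.1.** *Let $C$ be a circuit with $p\geqslant1$ inputs and $N$ gates, and let $\eta\in(0,1]$ be rational. One can construct in polynomial time an instance of (1.1) with $m=2$ and $n=6(p+N)+10$, in which one weight is $O(n^2/\eta)$ and the others equal 1, such that:*

*(i) The relaxed solution $x_c$ is unique and fractional. Algorithm 1.1 returns it for all $r\leqslant1$.*

*(ii) A parameter $r>1$ is good if and only if $C(\lfloor2^p/r\rfloor)=1$.*

*(iii) The optimal value $v^*$ of (1.1) is positive, and every good $r$ yields a point of cost at most $(1+\eta)v^*$. The construction also supplies a feasible point of cost at most $(1+\eta)v^*$, whether or not $C$ is satisfiable.*

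*(iv) Every run has fewer than $n$ iterations. Unless $2^p/r$ is an integer, each problem (1.2) met in the run has a unique solution.*

By (iv), the tie-breaking rule plays no essential role. The proof occupies §§3.1–3.4. We first evaluate $C$ on the digits of $s$ by conditional subtractions from a single register. We then store this register in the demand left to one large unit.

### 3.1. Introducing Subtraction Programs

A *subtraction program* consists of a number $R_1$ and instructions $(e_i,t_i,w_i)$, $i=1,\dots,L$, with $e_i\in\{0,1\}$ and $w_i>0$. On input $s$ it computes

$$R_{i+1}:=\begin{cases}R_i-w_i&\text{if }R_i+e_is\geqslant t_i\quad\text{(instruction $i$ fires)},\\ R_i&\text{otherwise.}\end{cases} \tag{3.1}$$

**Lemma 3.2.** *From $C$ one can construct a subtraction program with $L=2(p+N+1)$ and data of $O(L)$ bits each, such that $|t_i|\leqslant2$, $w_i\leqslant1$ and $\sum_iw_i>R_1$. For every $s\in(0,1)$:*

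*(i) $|R_i|\leqslant1$ for all $i$, and $R_{L+1}\neq0$;*

*(ii) $R_{L+1}<0$ if and only if $C(z)=1$, where $z=\lfloor2^ps\rfloor$;*

*(iii) no test in (3.1) holds with equality, unless $2^ps$ is an integer.*

*If $s$ changes from one instruction to the next, then (i) still holds, and (ii) holds for some $z$.*

*Proof.* Number the inputs $1,\dots,p$, and then the gates in topological order. Append a gate $K:=p+N+1$ that negates the output, and a sink $K+1$ with a single incoming wire, from $K$. Define

$$W_j:=2^{-j}\ \ (j\leqslant p),\qquad W_j:=2^{-p}4^{p-j}\ \ (j>p),\qquad \delta:=W_{K+1}.$$

Let $U_j$ be the sum of $W_l$ over all wires $j\to l$, counted with multiplicity.

We describe the program in terms of $S:=R+\delta/2$, whose initial value is

$$S_1:=\sum_{j\leqslant p}W_j+\sum_{j\leqslant K}U_j=\sum_{j\leqslant p}W_j+2\sum_{p<j\leqslant K}W_j+\delta<1\,.$$

The instructions come in three groups.

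(A) For $j=1,\dots,p$: if $S-S_1+s\geqslant W_j$, subtract $W_j$.

(B) For $j=1,\dots,p$: if $S\geqslant W_j-\delta/2$, subtract $W_j+U_j$.

(C) For $j=p+1,\dots,K$: if $S\geqslant2W_j-\delta/2$, subtract $2W_j+U_j$; then, if $S\geqslant W_j-\delta/2$, subtract $W_j$.

Group (A) computes the binary expansion of $s$, and subtracts $\sum_jz_jW_j$. If $s$ varies, it still subtracts such a sum for some $z$.

We claim that, when node $j$ is reached in (B) or (C),

$$S=\sum_{l\geqslant j}n_lW_l\,.$$

Here $n_l=1-z_l$ for an input. For $l>p$, the number $n_l$ counts the wires into $l$, except those coming from a node that has already been processed and is false.

The claim holds after (A). Whenever it holds, $S$ is a multiple of $\delta$ and $\sum_{l>j}n_lW_l<W_j$, so the tests at node $j$ read $n_j$ exactly. An input is false precisely when $n_j=1$, and a gate is false precisely when $n_j=2$. The instructions for $j$ therefore remove $n_jW_j$, and they also remove $U_j$ exactly when $j$ is false. This proves the claim by induction.

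At the end $S=\delta(1-C(z))$. Since $0\leqslant S<1$ throughout, (i) and (ii) follow. Equality in a test can occur only in (A), which gives (iii). Finally, each subtracted amount is at most $S_1$, and together they add up to at least $S_1$. □

### 3.2. The Instance

Let $1/\varepsilon$ be the smallest power of 4 not below $\Lambda L^2/\eta$, where $\Lambda$ is a sufficiently large absolute constant. Put

$$\mu:=\varepsilon^3,\qquad \Delta:=L^2\varepsilon\leqslant\eta/\Lambda\,.$$

The constants in the estimates $O(\cdot)$ below are absolute and do not depend on $\Lambda$.

The problem has one demand constraint and one capacity constraint:

$$\min\,(\varepsilon d+\beta)^\top x\,,\quad x\in\{0,1\}^n\,,\quad d^\top x\geqslant D\,,\quad a^\top x\leqslant B\,. \tag{3.2}$$

Its $n=3L+4$ units are a *large unit* $0$, a *starter* $g$, a *pair* $\{i,i'\}$ for each instruction, and *fillers* $q_0,\dots,q_{L+1}$. Choosing $i'$ rather than $i$ will mean that instruction $i$ fires.

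For $i=1,\dots,L$, set

$$d_i:=\tfrac32-i\varepsilon,\qquad D_i:=d_i+\dots+d_L,\qquad v_i:=1-2\varepsilon D_i,\qquad \theta_i:=v_i-2\varepsilon\mu t_i\,,$$

and let $D_{L+1}:=0$. With $u_i:=(v_i+v_{i+1})/2$ for $i<L$, define

$$a_1:=1,\quad a_{i+1}:=a_i\,\frac{u_id_{i+1}-1}{u_id_i-1},\quad d_{i'}:=d_i+\mu w_i,\quad a_{i'}:=a_i\,\frac{\theta_id_{i'}-1}{\theta_id_i-1}\,. \tag{3.3}$$

The remaining data are given in Table 3.1 and by

$$D:=\tfrac{11}6+D_1+\mu R_1,\qquad B:=\tfrac13+\sum_{i=1}^{L+1}a_{q_i},\qquad \beta_g:=\tfrac{11}6(1-2\varepsilon D)-\tfrac53-\varepsilon\,.$$

| unit $j$ | $d_j$ | $a_j$ | $\beta_j$ | $\omega_j$ |
|---|---|---|---|---|
| $0$ | $1/\varepsilon$ | $0$ | $0$ | $1/\varepsilon$ |
| $g$ | $11/6$ | $1$ | $\beta_g$ | $1$ |
| $i$ or $i'$ | as above | as above | $2\varepsilon\mu e_id_j$ | $1$ |
| $q_0$ | $0$ | $1/2$ | $-\varepsilon a_j$ | $1$ |
| $q_i$, $i\geqslant1$ | $0$ | $1-i\varepsilon$ | $-2\varepsilon a_j$ | $1$ |

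**Table 3.1.** The data of (3.2).

All these numbers are rationals of polynomial size. For the lexicographic rule, the units are listed as $g,1,1',\dots,L,L',q_0,\dots,q_{L+1},0$.

From (3.3) we get $a_{i+1}/a_i=1-(2+O(\Delta))\varepsilon$. It follows that

$$a_i=1+O(L\varepsilon),\qquad \frac1{a_{i+1}}-\frac1{a_i}\geqslant\varepsilon,\qquad 0<a_{i'}-a_i=O(\mu)\,. \tag{3.4}$$

Note also that $\beta_g=1/6+O(\Delta)$.

### 3.3. Some Technical Results

**Lemma 3.3.** *The relaxation of (3.2) has a unique solution $x_c$. In it, unit 0 has level $\varepsilon D$, unit $q_0$ has level $2/3$, the other fillers are on, and all remaining units are off.*

*Proof.* Both constraints are active at this point. Give each of them the multiplier $\varepsilon$. The reduced costs $\beta_j+\varepsilon a_j$ vanish for $0$ and $q_0$, are negative for the other fillers, and are positive for the remaining units. Complementary slackness gives optimality and uniqueness. □

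We now turn to (1.2), at a point $y$ with $0\leqslant y_0\leqslant\varepsilon D$, and for $0<s\leqslant1$. In §§3.3–3.4, subscripts of $y$ denote coordinates. Define the *price* $v:=1-2y_0=1+O(\Delta)$ and the *ratios*

$$\rho_j(\nu):=\frac{\nu d_j+2y_j-1-s\beta_j}{a_j}\qquad(j\neq0).$$

Give the demand constraint the multiplier $\nu+s\varepsilon$ and the capacity constraint the multiplier $\lambda$. The reduced costs in (1.2) are then

$$\frac{v-\nu}{\varepsilon}\ \text{ for unit }0,\qquad a_j\big(\lambda-\rho_j(\nu)\big)\ \text{ for }j\neq0\,. \tag{3.5}$$

**Lemma 3.4.** *Fill the capacity with the units $j\neq0$, in decreasing order of $\rho_j(v)$. Suppose that this ends with a fractional unit of ratio $\lambda>0$, and leaves a nonnegative residual demand. Cover this residual with unit 0. The resulting point solves (1.2).*

*Moreover, the solutions of (1.2) are the points of $Q$ at which both constraints are active, all units of ratio above $\lambda$ are on, and all units of ratio below $\lambda$ are off. In particular, the solution is unique if only one unit has ratio $\lambda$.*

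*Proof.* The level of unit 0 lies in $[0,\varepsilon D]\subset[0,1]$. Apply complementary slackness with $\nu=v$ in (3.5), noting that both multipliers are positive. □

Table 3.2 lists the ratios that we need. In addition, the exact ratio of a filler $q_i$, $i\geqslant1$, that is on equals $1/(1-i\varepsilon)+2s\varepsilon$. Among such fillers, the one with the smallest index therefore comes last.

| level | $0$ | $1/3+O(\Delta)$ | $1$ |
|---|---|---|---|
| $g$ | $(5-s)/6$ | $(9-s)/6$ | $(17-s)/6$ |
| $i$ or $i'$ | $1/2$ | $7/6$ | $5/2$ |
| $q_i$, $i\geqslant1$ | $-1$ | $-1/3$ | $1$ |
| $q_0$ | $-2$ | | |

**Table 3.2.** The ratios $\rho_j(v)$, up to $O(\Delta)$.

It remains to separate the paired units that are off. The next lemma shows that the price selects both the current instruction and the outcome of its test.

**Lemma 3.5.** *Suppose that $y_0=\varepsilon(D_i+\mu R)$, with $i\leqslant L$ and $|R|\leqslant1$, and that $i$ and $i'$ are off. Then both have a larger ratio than every off unit of the other pairs. Furthermore, $\rho_{i'}(v)-\rho_i(v)$ has the sign of $R+e_is-t_i$.*

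*Proof.* Put $\ell_j(\nu):=(\nu d_j-1)/a_j$. Since $v=v_i-2\varepsilon\mu R$, an off unit $j\in\{l,l'\}$ has ratio

$$\rho_j(v)=\ell_j\big(v_i-2\varepsilon\mu(R+e_ls)\big)=\ell_l(v_i)+O(\mu)\,. \tag{3.6}$$

By (3.3), the affine functions $\ell_l$ and $\ell_{l+1}$ agree at $u_l$, while $\ell_i$ and $\ell_{i'}$ agree at $\theta_i$. Comparing their values at 0 gives

$$\ell_{l+1}(\nu)-\ell_l(\nu)=\Big(\frac\nu{u_l}-1\Big)\Big(\frac1{a_{l+1}}-\frac1{a_l}\Big),$$

$$\ell_{i'}(\nu)-\ell_i(\nu)=\Big(1-\frac\nu{\theta_i}\Big)\Big(\frac1{a_i}-\frac1{a_{i'}}\Big).$$

We have $v_{l+1}-v_l=2\varepsilon d_l\geqslant2\varepsilon$. Hence $u_l\leqslant v_i-\varepsilon$ for $l<i$, and $u_l\geqslant v_i+\varepsilon$ for $l\geqslant i$. As $0<u_l\leqslant1$, the first identity and (3.4) give

$$\ell_i(v_i)\geqslant\ell_l(v_i)+\varepsilon^2\qquad\text{for all }l\neq i\,.$$

This margin dominates the error $O(\mu)=O(\varepsilon^3)$ in (3.6), which proves the first statement.

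For the second, use the second identity at $\nu=v_i-2\varepsilon\mu(R+e_is)$, where $\theta_i-\nu=2\varepsilon\mu(R+e_is-t_i)$. □

### 3.4. The Run of the Algorithm

*Proof of Theorem 3.1.* We follow the iterates.

**The first iteration.** Let $s\leqslant1$. At $x_c$, the choice of $\beta_g$ gives

$$\rho_{q_0}(v)=\tfrac23+s\varepsilon,\qquad \rho_g(v)-\rho_{q_0}(v)=(1-s)(\beta_g+\varepsilon)\,. \tag{3.7}$$

By Table 3.2, the ratios of $g$ and $q_0$ lie below those of the other fillers and above those of the paired units.

For $s=1$, Lemma 3.4 shows that $x_c$ solves (1.2), and the lexicographic rule selects it. For $s>1$, the cost vector is that of the case $s=1$ plus $(s-1)b$, so $x_c$ is the unique solution by Lemma 3.3. This proves (i).

**The simulation.** From now on $s<1$. Run the subtraction program on $s$, and call *chosen* the unit $i'$ if instruction $i$ fires, and the unit $i$ otherwise. We define the following points, in which unlisted units are off and unit 0 covers the residual demand.

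- $Y_0$: unit $g$ has level $1/3$, and $q_1,\dots,q_{L+1}$ are on.
- $X_i$, for $1\leqslant i\leqslant L+1$: unit $g$, the chosen units of the pairs $l<i$, and the fillers $q_l$ with $l>i$ are on. The filler $q_i$ takes the remaining capacity.
- $Y_i$, for $1\leqslant i\leqslant L$: as $X_i$, except that $q_i$ is off and the chosen unit of pair $i$ takes the remaining capacity.

By (3.4), this remaining capacity is $1/3+O(\Delta)$, and so is the level of the unit that takes it.

The residual demand at $X_i$ is exactly $D_i+\mu R_i$. For $i\leqslant L$ it is at least $3/2-O(\Delta)$, and at $Y_i$ it is smaller by $1/2+O(\Delta)$. All these points thus lie in $Q$, except $X_{L+1}$ when $R_{L+1}<0$.

Lemma 3.4 now gives the successive iterates.

- From $x_c$, the starter precedes $q_0$ by (3.7) and takes its load. We reach $Y_0$.
- From $Y_i$, $i\geqslant0$, the unit at level about $1/3$ has ratio at least $7/6-O(\Delta)$. It precedes all the fillers, and is switched on at the expense of $q_{i+1}$. We reach $X_{i+1}$, provided that this point lies in $Q$.
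- From $X_i$, $i\leqslant L$, the on units come first, followed by the off paired units, while $q_i$ has a negative ratio. The load of $q_i$ goes to the best off unit, which is the chosen unit of pair $i$ by Lemma 3.5. We reach $Y_i$.

Each of these solutions is unique, except when $R_i+e_is=t_i$ in the third case. Then only $i$ and $i'$ are tied, and the lexicographic rule selects $i'$, in agreement with (3.1). After $2L+1$ iterations we are at $Y_L$.

**The case $R_{L+1}<0$.** Let $j$ be the chosen unit of pair $L$. Modify $Y_L$ as follows: switch unit 0 off, give $j$ the level $1+\mu R_{L+1}/d_j<1$, and give $q_{L+1}$ the remaining capacity. Both constraints are active at the resulting point $\bar x$, and $q_{L+1}$ has level $1/3+O(\Delta)$.

To see that $\bar x=x(Y_L)$, let $\lambda=1+O(\Delta)$ be the ratio of $q_{L+1}$ at $Y_L$, which does not depend on $\nu$. Choose $\nu$ such that $\rho_j(\nu)=\lambda$. Then $\nu=8/9+O(\Delta)<v$.

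For this $\nu$, the starter and the earlier chosen units have ratios above 2. The off paired units have ratio $1/3+O(\Delta)$, and the off fillers have negative ratios. By (3.5), $\bar x$ is the unique solution.

At $y=\bar x$, every coefficient $h_l(y)$ has the sign of $1-2y_l$. This is clear for unit 0. For the other units it follows from $|b_l|\leqslant1/6+O(\Delta)$ and $|1-2y_l|\geqslant1/3-O(\Delta)$.

The unique minimizer of $h(\bar x)^\top x$ over the cube is therefore the rounding $\hat x$ of $\bar x$, in which exactly $g$ and the $L$ chosen units are on. This point exceeds the demand by $\mu|R_{L+1}|$ and leaves a capacity $1/3+O(\Delta)$ unused. It is thus feasible, and is the next iterate. The same sign argument gives $x(\hat x)=\hat x$, so $r$ is good.

**The case $R_{L+1}>0$.** The algorithm reaches $X_{L+1}$. There, the ratio of the off unit $j$ of pair $l$ vanishes at

$$\nu_l:=\frac{1+s\beta_j}{d_j}=\frac1{d_l}+O(\mu)\,.$$

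Since $1/d_{l+1}-1/d_l\geqslant4\varepsilon/9$, the number $\nu_1=2/3+O(\Delta)$ is strictly the smallest of these.

Take $\nu=\nu_1<v$ and $\lambda=0$ in (3.5). The reduced cost is negative for $g$ and the chosen units, zero for the off unit $j$ of pair 1, and positive for all the others. The unique solution therefore keeps $g$ and the chosen units on, gives $j$ the level $\mu R_{L+1}/d_j\in(0,1)$, and has every other unit off. Indeed, this point meets the demand exactly and respects the capacity.

At this new point, the same argument applies with $\nu_1$ lowered by $2y_j/d_j=O(\mu)$. The point is thus fixed. It is fractional, so $r$ is not good.

In both cases the algorithm solves $2L+4<n$ linear programs. Together with Lemma 3.2, this proves (ii) and (iv).

**The cost.** Only the fillers have negative costs, and these add up to $-O(\Delta)$. A feasible point with unit 0 on therefore costs at least $1-O(\Delta)$, and one with $g$ on costs at least $1/6-O(\Delta)$.

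One of these two units must be on. Indeed, the capacity admits at most $L+1$ paired units, and they supply at most

$$\tfrac32(L+1)<\tfrac{11}6+\tfrac32L-O(\Delta)=D\,.$$

Hence $v^*\geqslant1/6-O(\Delta)$.

Conversely, a point made of $g$ and one unit from each pair respects the capacity and costs $1/6+O(\Delta)$. This applies to $\hat x$. It also applies to the point made of $g,1',\dots,L'$, which meets the demand because $\sum_iw_i>R_1$. Since $\Delta\leqslant\eta/\Lambda$, (iii) follows. □

### 3.5. Consequences for Tuning

In this subsection $\eta$ is fixed, so the weights in Theorem 3.1 are $O(n^2)$.

**Corollary 3.6.** *Consider instances with $m=2$, at most $n$ variables, and weights $O(n^2)$.*

*(i) Deciding whether a good parameter exists is NP-hard, even if a feasible point of cost at most $(1+\eta)v^*$ is given.*

*(ii) The largest possible number of components of $\mathcal G$ is $2^{\Theta(n)}$.*

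*(iii) A list of trial values that meets $\mathcal G$ for every such instance with $\mathcal G\neq\emptyset$ has $2^{\Omega(n)}$ elements.*

*Proof.* In Theorem 3.1, $\mathcal G\neq\emptyset$ exactly when $C$ is satisfiable, which gives (i). For (ii), the circuit $C(z)=z_p$ gives $2^{p-1}$ components with $n=6p+10$, and Proposition 1.3 gives the upper bound. For (iii), each of the $2^p$ inputs is the only accepted input of some circuit with $O(p)$ gates. The corresponding good sets are nonempty and pairwise disjoint. □

A natural remedy is to increase $r$ during the run. This does not remove the difficulty.

**Corollary 3.7.** *Remove the stopping test from Algorithm 1.1, and let iteration $k$ use a parameter $r_k$. For the instances of Corollary 3.6, it is NP-hard to decide whether some nondecreasing sequence $(r_k)$ produces a feasible iterate.*

*Proof.* Take the instance of Theorem 3.1. If $C$ is satisfiable, a constant sequence succeeds.

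Conversely, the iterate stays at $x_c$ as long as $r_k\leqslant1$. Afterwards, each step of §3.4 is valid with its own value of $s<1$. The run thus executes the subtraction program with a varying $s$. If $C$ is unsatisfiable, the last statement of Lemma 3.2 gives $R_{L+1}>0$. All the iterates are then fractional, and the last point reached is fixed for every $s<1$. □

When similar problems are solved every day, one may instead try to learn $r$ from past instances, as in [7]. The worst-case sample size needed to estimate the success probabilities of all parameters simultaneously is governed by the VC dimension $\mathrm{vc}_m(n)$. This is the largest number $T$ of instances, with $m$ constraints and at most $n$ variables, on which all $2^T$ patterns of success and failure occur as $r$ varies.

**Corollary 3.8.** *We have $\mathrm{vc}_1(n)=\Theta(\log n)$ and $\mathrm{vc}_2(n)=\Theta(n)$. The upper bounds hold for arbitrary weights, and the lower bounds use weights $O(n^2)$.*

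*Proof.* Suppose that each of $T$ good sets has at most $J$ components. They cut the $r$-axis into at most $2JT+1$ intervals with a constant pattern. If all patterns occur, then $2^T\leqslant2JT+1$, so $T=O(\log J)$. Theorem 2.2 and Proposition 1.3 give the upper bounds.

For $m=1$, take $M=2^T$ in Example 2.3. In the $l$-th instance, set $a_j=1$ exactly when the $l$-th binary digit of $j-1$ is 1. For $m=2$, apply Theorem 3.1 with $p=T$ to the circuits $C_l(z)=z_l$, $l=1,\dots,T$. In both cases all patterns occur. □

**General Conclusion.** For linear 0-1 problems with polynomially bounded weights, the parameter of the primal-proximal heuristic started at $x_c$ can be tuned exactly in polynomial time when one constraint is dualized. With two constraints, the values of $r$ between the two regimes of [4] can succeed or fail according to any pattern described by a circuit. Unless P = NP, no polynomial-time rule then finds a good parameter whenever there is one.

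Our construction uses one heavy variable. Repeating this variable, and dualizing also the equations between its copies, leaves the iteration unchanged. The same good sets, and the NP-hardness results, thus occur on the plain cube with the Euclidean norm, as in [4, §3.6], at the price of polynomially many constraints. We do not know whether a bounded number of constraints suffices in that setting.
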